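\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}[section]
\newtheorem{remark}{Remark}[section]

\def\E{{\bf E}} \def\H{{\bf H}} \def\I{{\bf I}} \def\J{{\bf J}}
\def\0{{\bf 0}} \def\d{{\bf d}} \def\e{{\bf e}} \def\g{{\bf g}}
\def\s{{\bf s}} \def\v{{\bf v}} \def\x{{\bf x}} \def\y{{\bf y}}
\def\z{{\bf z}} \def\R{\mathbb{R}} \def\T{{\rm T}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{A short convergence proof for the arc-search BFGS algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The arc-search BFGS algorithm of Yang minimizes a possibly nonconvex function by combining a safeguarded BFGS update with a search along an ellipse. Its convergence theorem was derived from a Zoutendijk-type theorem and the classical trace--determinant theory of BFGS. In this paper, we give a short proof that uses neither. Adding the traces of the BFGS update and of its inverse, and completing a square, produces the error term that governs the rate. The proof needs fewer hypotheses and shows that the ratio of successive errors is $1-\sin(\alpha_k)+o(1)$, where $\alpha_k$ is the step angle. Superlinear convergence follows under the usual convention that the full step is tried first. The original statement leaves this convention unstated, and an example shows that it fails for arbitrary Wolfe steps.
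\end{abstract}

{\bf keywords:} arc-search, BFGS update, superlinear convergence, trace inequality.

\section{Introduction}

The BFGS method with a Wolfe line search converges on smooth convex problems \cite{powell76}, but it can fail on nonconvex ones \cite{dai02}. This has led to safeguarded updates such as those of \cite{lf01,yang12}. Recently, Yang \cite{yang26} combined a safeguarded update with an arc-search. The main result there, \cite[Theorem 3.4]{yang26}, states that under the assumptions recalled below, $\liminf\|\nabla f(\x^k)\|=0$ and the iterates converge superlinearly to a local minimizer. Its proof uses five lemmas and an arc version of Zoutendijk's theorem, and then quotes the two BFGS convergence theorems \cite[Theorems 8.5 and 8.6]{nw99}.

The difficulty lies in the quoted theorem on the superlinear rate. Early proofs of that rate used weighted Frobenius norms \cite{bdm73,dm74}. The simplest proof we know of is that of Byrd and Nocedal \cite{bn89}, which uses the function $\tr-\ln\det$. It is the proof given in \cite{nw99}, and it remains the standard tool; see, for example, \cite{jjm24} and the compact version in \cite[Theorem 3.2]{an26}.

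Our aim is to prove Yang's theorem directly, with traces only. The central step is Lemma~\ref{trace}, whose proof is one application of the Cauchy--Schwarz inequality. No determinant, logarithm, or angle estimate occurs, and no convergence theorem is quoted.

The ingredients have precedents. The sum of the traces of a quasi-Newton matrix and of its inverse goes back, as far as we recall, to Ritter's analysis of variable metric methods \cite{ritter79}, and we claim no priority for it. Rodomanov and Nesterov \cite{rn22,rn21} use a single trace when the quasi-Newton matrix dominates the Hessian, and add $\ln\det$ otherwise. From them we take the idea of comparing that matrix with the average Hessian along the current step. Our last two steps are the argument of Dennis and Mor\'e \cite{dm74,dm77}, written out for the arc. The contribution is the short proof obtained by combining the two traces with the average Hessian.

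One point in the statement needs correction. Like the classical theorem that it invokes, \cite[Theorem 3.4]{yang26} relies on taking the full step when it is acceptable, with a sufficiently small decrease parameter. If arbitrary Wolfe steps are allowed, the claim about the rate is false. We therefore determine the rate for every choice of steps, and deduce the superlinear rate under this convention.

Vectors and matrices are set in bold and carry the iteration number as a superscript, while scalars carry it as a subscript. Norms are Euclidean or spectral, $\tr$ is the trace, and $\succ$, $\preceq$ refer to the usual order on symmetric matrices. The symbol $o(\cdot)$ refers to $k\to\infty$.

Section~\ref{method} recalls the algorithm, and Section~\ref{analysis} contains the proof. Section~\ref{details} shows why a step rule is needed. Section~\ref{conclusions} concludes.

\section{The arc-search BFGS Method}\label{method}

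Consider the problem $\min f(\x)$, where $f:\R^n\to\R$ is twice differentiable with Hessian $\H(\x)$. As in \cite{yang26}, $\bar\x$ is a local minimizer, so that $\nabla f(\bar\x)=\0$, and ${\cal M}$ is an open set containing the level set ${\cal L}=\{\x: f(\x)\le f(\x^0)\}$. The hypotheses of \cite[Theorem 3.4]{yang26} are the following.

\medskip
{\bf Assumptions:}
\begin{itemize}
\item[1.] The gradient is Lipschitz continuous on ${\cal M}$.
\item[2.] For some $\delta>0$ and $0<m<1<M$, we have $m\I\preceq\H(\x)\preceq M\I$ on the set ${\cal N}(\bar\x)=\{\x: f(\x)-f(\bar\x)\le\delta\}$.
\item[3.] For some $L>0$, we have $\|\H(\x)-\H(\bar\x)\|\le L\|\x-\bar\x\|$ on ${\cal N}(\bar\x)$.
\item[4.] The iterates satisfy $\sum_k\|\x^k-\bar\x\|<\infty$.
\end{itemize}
That theorem also assumes that $f$ is twice continuously differentiable on ${\cal M}$, that $f$ is bounded below, and that $\|\x^{k+1}-\x^k\|=o(1/k^{1+\epsilon})$ for any $\epsilon>0$. We will not need the last two conditions or Assumption 1.

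Write
\[
\g^k=\nabla f(\x^k),\qquad \e^k=\x^k-\bar\x,\qquad
\s^k=\x^{k+1}-\x^k,\qquad \y^k=\g^{k+1}-\g^k .
\]
The BFGS update of a matrix $\E\succ\0$ by a pair $(\s,\z)$ with $\z^\T\s>0$ has the two equivalent forms
\begin{align}
\E^+&=\E-\frac{\E\s\s^\T\E}{\s^\T\E\s}+\frac{\z\z^\T}{\z^\T\s},\label{direct}\\
(\E^+)^{-1}&=\Big(\I-\frac{\s\z^\T}{\z^\T\s}\Big)\E^{-1}\Big(\I-\frac{\z\s^\T}{\z^\T\s}\Big)+\frac{\s\s^\T}{\z^\T\s}.\label{inverse}
\end{align}

\begin{algorithm}[arc-search BFGS \cite{yang26}]\label{algo}
Take $m$ and $M$ from Assumption 2, constants $0<\sigma_1<\sigma_2<1$, and a point $\x^0$. Put $\E^0=\I$ and $\dot\d^0=\0$. For $k=0,1,2,\dots$:
\begin{enumerate}
\item Put $\d^k=-(\E^k)^{-1}\g^k$ and
\[
\x^{k+1}=\x^k+\sin(\alpha_k)\d^k-(1-\cos(\alpha_k))\dot\d^k,
\]
where $\alpha_k>0$ satisfies the Wolfe conditions
\begin{subequations}\label{wolfe}
\begin{align}
f(\x^{k+1})&\le f(\x^k)+\sigma_1\alpha_k(\g^k)^\T\d^k,\label{W1}\\
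(\g^{k+1})^\T\d^k&\ge\sigma_2(\g^k)^\T\d^k.\label{W2}
\end{align}
\end{subequations}
\item Put $\gamma_k=0$ if
\begin{equation}\label{test}
m\|\s^k\|^2\le(\y^k)^\T\s^k\quad\text{and}\quad\|\y^k\|^2\le M(\y^k)^\T\s^k.
\end{equation}
Otherwise choose $\gamma_k\in[0,1]$, subject to
\begin{equation}\label{gamma}
\gamma_k\ge\frac{m\|\s^k\|^2-(\y^k)^\T\s^k}{\|\s^k\|^2-(\y^k)^\T\s^k}
\quad\text{when }\|\s^k\|^2>(\y^k)^\T\s^k.
\end{equation}
\item Put $\z^k=\gamma_k\s^k+(1-\gamma_k)\y^k$, and let $\E^{k+1}$ be the update of $\E^k$ by $(\s^k,\z^k)$.
\item Put $\dot\d^{k+1}=\0$ if $\gamma_k=0$. Otherwise choose any $\dot\d^{k+1}\in\R^n$.
\end{enumerate}
\end{algorithm}

\begin{remark}
In \cite{yang26}, $\gamma_k$ obeys a further lower bound, and $\dot\d^{k+1}$ is given by one of two formulas. Algorithm~\ref{algo} includes all these choices. We define $\z^k$ by \cite[(19)]{yang26}; the minus sign in line 11 of the algorithm there is a misprint. Since the theorem is asymptotic, we omit the stopping test and consider an infinite run with $\g^k\ne\0$ for all $k$.
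\end{remark}

\section{Convergence Analysis}\label{analysis}

We begin with the standard check that the updates are well defined.

\begin{lemma}\label{positive}
For every $k$, $\E^k\succ\0$ and $f(\x^{k+1})<f(\x^k)$. In particular, $\s^k\neq\0$.
\end{lemma}

\begin{proof}
Suppose $\E^k\succ\0$. Then $(\g^k)^\T\d^k<0$, so $f(\x^{k+1})<f(\x^k)$ by (\ref{W1}). Dropping the index $k$, we have
\[
\z^\T\s=\gamma\|\s\|^2+(1-\gamma)\y^\T\s\ge m\|\s\|^2>0 .
\]
This is clear if $\y^\T\s\ge\|\s\|^2$, and otherwise it is (\ref{test}) or (\ref{gamma}). Both terms of (\ref{inverse}) are therefore positive semidefinite. At a vector $\v\ne\0$, the first is positive if $\s^\T\v=0$, and the second is positive if $\s^\T\v\ne0$. Hence $\E^{k+1}\succ\0$.
\end{proof}

For positive definite matrices $\E$ and $\J$, define
\[
\Phi(\E,\J)=\tr(\J^{-1}\E)+\tr(\J\E^{-1}).
\]
Both terms are positive. The next lemma is the only further fact about the update that we need.

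\begin{lemma}\label{trace}
Let $\E,\J\succ\0$ and $\s\ne\0$, and let $\E^+$ be the update of $\E$ by $(\s,\J\s)$. Then
\begin{equation}\label{key}
\Phi(\E^+,\J)\le\Phi(\E,\J)-\frac{\|\J^{-1/2}(\E-\J)\s\|^2}{\s^\T\E\s}.
\end{equation}
\end{lemma}

\begin{proof}
Replacing $\s$, $\z$, $\E$ by $\J^{1/2}\s$, $\J^{-1/2}\z$, $\J^{-1/2}\E\J^{-1/2}$ in (\ref{direct}) replaces $\E^+$ by $\J^{-1/2}\E^+\J^{-1/2}$. So we may assume that $\J=\I$ and $\z=\s$, and, after scaling, that $\|\s\|=1$. Put $b=\s^\T\E\s$. The traces of (\ref{direct}) and (\ref{inverse}) are
\[
\tr\E^+=\tr\E-\frac{\|\E\s\|^2}{b}+1,\qquad
\tr\big((\E^+)^{-1}\big)=\tr(\E^{-1})-\s^\T\E^{-1}\s+1 .
\]
By the Cauchy--Schwarz inequality, $\s^\T\E^{-1}\s\ge1/b$. Adding the two identities gives
\[
\Phi(\E,\I)-\Phi(\E^+,\I)\ge\frac{\|\E\s\|^2-2b+1}{b}=\frac{\|\E\s-\s\|^2}{b}.\qedhere
\]
\end{proof}

We can now prove the main theorem. We call $\alpha_k=\pi/2$ the \emph{full step}, because it gives $\x^{k+1}=\x^k+\d^k$ when $\dot\d^k=\0$.

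\begin{theorem}\label{main}
Let $f$ be twice continuously differentiable on ${\cal M}$, let $\{\x^k\}$ be generated by Algorithm~\ref{algo}, and let Assumptions 2--4 hold.
\begin{itemize}
\item[(a)] The iterates converge to the local minimizer $\bar\x$, and $\nabla f(\x^k)\to\0$.
\item[(b)] We have
\[
\frac{\|\x^{k+1}-\bar\x\|}{\|\x^k-\bar\x\|}=1-\sin(\alpha_k)+o(1).
\]
Thus the convergence is superlinear if and only if $\sin(\alpha_k)\to1$.
\item[(c)] If $\sigma_1<1/\pi$, the full step satisfies (\ref{wolfe}) for all large $k$. If, in addition, it is taken whenever it satisfies (\ref{wolfe}), the convergence is superlinear.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Step 1: the safeguard switches off.} Assumption 4 gives $\x^k\to\bar\x$, and (a) follows by continuity of the gradient. By Lemma~\ref{positive}, $\bar\x\in{\cal L}$. Hence ${\cal M}\cap{\cal N}(\bar\x)$ contains a ball about $\bar\x$, and this ball contains $\x^k$ for all large $k$. For these $k$, the average Hessian $\J^k=\int_0^1\H(\x^k+t\s^k)\,dt$ satisfies
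\begin{equation}\label{average}
\y^k=\J^k\s^k,\qquad m\I\preceq\J^k\preceq M\I,\qquad
\|\J^k-\H(\bar\x)\|\le L(\|\e^k\|+\|\e^{k+1}\|).
\end{equation}
Since $m\I\preceq\J^k$ and $(\J^k)^2\preceq M\J^k$, the test (\ref{test}) holds and $\gamma_k=0$. So there is a $K$ such that, for all $k\ge K$,
\[
\z^k=\J^k\s^k,\qquad\dot\d^k=\0,\qquad\s^k=\sin(\alpha_k)\d^k .
\]

\emph{Step 2: summing the trace inequality.} For $k\ge K$, put
\[
\phi_k=\Phi(\E^k,\J^k),\qquad
r_k=\frac{\|(\J^k)^{-1/2}(\E^k-\J^k)\d^k\|^2}{(\d^k)^\T\E^k\d^k},\qquad
\eta_k=\frac{\|\J^{k+1}-\J^k\|}{m}.
\]
By (\ref{average}) and Assumption 4, $\sum\eta_k<\infty$. Each of $\J^k$ and $\J^{k+1}$ is at most $1+\eta_k$ times the other, so the same is true of their inverses. As $\s^k$ is a nonzero multiple of $\d^k$, Lemma~\ref{trace} gives
\[
\phi_{k+1}\le(1+\eta_k)\,\Phi(\E^{k+1},\J^k)\le(1+\eta_k)(\phi_k-r_k).
\]
It follows first that $\phi_k\le C:=\phi_K\prod_{j\ge K}(1+\eta_j)<\infty$, and then that $r_k\le\phi_k-\phi_{k+1}+C\eta_k$. Therefore $\sum r_k<\infty$. The bound $\phi_k\le C$ also gives $\E^k\preceq C\J^k\preceq CM\I$, so
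\[
\|(\E^k-\J^k)\d^k\|^2\le CM^2r_k\|\d^k\|^2=o(\|\d^k\|^2).
\]
Since $\E^k\d^k=-\g^k$ and $\J^k\to\H(\bar\x)$, this means that
\begin{equation}\label{newton}
\H(\bar\x)\d^k+\g^k=o(\|\d^k\|).
\end{equation}

\emph{Step 3: the rate.} Substituting $\g^k=\H(\bar\x)\e^k+o(\|\e^k\|)$ into (\ref{newton}) gives $\e^k+\d^k=o(\|\e^k\|+\|\d^k\|)$. Because $\|\d^k\|\le\|\e^k\|+\|\e^k+\d^k\|$, we obtain
\begin{equation}\label{full}
\e^k+\d^k=o(\|\e^k\|).
\end{equation}
Part (b) now follows from
\[
\e^{k+1}=(1-\sin(\alpha_k))\,\e^k+\sin(\alpha_k)(\e^k+\d^k).
\]

\emph{Step 4: the full step is accepted.} Put $\omega_k=(\e^k)^\T\H(\bar\x)\e^k\ge m\|\e^k\|^2>0$. By (\ref{full}) and Taylor expansion at $\bar\x$,
\[
\frac{f(\x^k+\d^k)-f(\x^k)}{\omega_k}\to-\frac12,\qquad
\frac{(\g^k)^\T\d^k}{\omega_k}\to-1,\qquad
\frac{\nabla f(\x^k+\d^k)^\T\d^k}{\omega_k}\to0 .
\]
For large $k$, the full step therefore satisfies (\ref{W1}) because $-1/2<-\sigma_1\pi/2$, and (\ref{W2}) because $0>-\sigma_2$. Together with (b), this proves (c).
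\end{proof}

\begin{remark}
Lemma~\ref{trace} and Step 2 replace the argument of \cite{bn89}. That argument needs a formula for $\det\E^+$, and perturbation estimates for $\|\y\|^2/\y^\T\s$ and $\ln(\y^\T\s/\|\s\|^2)$ in scaled variables. It then uses the function $t-1-\ln t$ to show that a cosine and a Rayleigh quotient tend to one, and recombines these limits into (\ref{newton}). Here the decrease in (\ref{key}) is already the squared residual. The update is never perturbed, because $\y^k=\J^k\s^k$ holds exactly. The price is a convergent product in place of a sum, and the use of (\ref{inverse}), which is the formula the algorithm computes with.
\end{remark}

\begin{remark}
Part (a) is immediate because Assumption 4 is a hypothesis of \cite[Theorem 3.4]{yang26}. However, the stationarity of $\bar\x$ need not be assumed, since (\ref{newton}) was derived without it. Put $\bar\g=\nabla f(\bar\x)$. By (\ref{newton}), $\d^k$ is bounded and tends to $-\H(\bar\x)^{-1}\bar\g$. The limit of (\ref{W2}) is then $(1-\sigma_2)\bar\g^\T\H(\bar\x)^{-1}\bar\g\le0$, so $\bar\g=\0$, and $\bar\x$ is a local minimizer by Assumption 2.

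One may therefore also introduce $\bar\x$ as the limit of the iterates, as the proof in \cite{yang26} does, and impose Assumptions 2 and 3 there. The step condition of \cite{yang26} with $\epsilon=2$ shows that this limit exists and that $\|\e^k\|=O(k^{-2})$, which gives Assumption 4. We make no claim about convergence under Assumption 1 alone.
\end{remark}

\section{Implementation details}\label{details}

Theorem~\ref{main} recommends choosing $\sigma_1<1/\pi$ and trying $\alpha_k=\pi/2$ first. The fallback step does not affect the conclusions. Indeed, the proof uses only $f(\x^{k+1})<f(\x^k)$ for the other steps. This holds for all small $\alpha_k>0$, since the arc leaves $\x^k$ in the descent direction $\d^k$. No existence result for Wolfe steps is therefore required.

The step rule cannot simply be omitted, and the constant $1/\pi$ cannot be increased. Take $n=1$, $f(x)=x^2/2$, $x^0=1$, $m=1/2$, and $M=2$. Then (\ref{test}) always holds, $\E^k=1$, and $x^{k+1}=(1-\sin(\alpha_k))x^k$. The Wolfe conditions become
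\[
\sigma_1\alpha_k\le\sin(\alpha_k)-\tfrac12\sin^2(\alpha_k),\qquad
1-\sin(\alpha_k)\le\sigma_2 .
\]
\begin{itemize}
\item[1.] For $\sigma_1=1/4$ and $\sigma_2=3/4$, the constant step $\alpha_k=\pi/6$ is admissible, and the $k$th iterate is $2^{-k}$. Every stated hypothesis of \cite[Theorem 3.4]{yang26} holds, but the rate is only linear.
\item[2.] For $\sigma_1>1/\pi$, the first condition forces $\alpha_k\le1/(2\sigma_1)<\pi/2$. No sequence of Wolfe steps then gives a superlinear rate.
\end{itemize}
Thus $\sigma_1<1/\pi$ is the arc-search form of the familiar line search requirement $\sigma_1<1/2$.

\section{Conclusions}\label{conclusions}

The convergence theorem for the arc-search BFGS algorithm follows from one inequality for the traces of the update and its inverse, applied with the average Hessian along each step. The proof is self-contained and dispenses with three of the original hypotheses. It also shows that the rate is superlinear exactly when $\sin(\alpha_k)\to1$, which is guaranteed by trying the full step first with $\sigma_1<1/\pi$.

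\end{document}
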